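# Exponential Decay of Learned Delay Dynamics from a Single Maximum Principle

Claude

*Autonomous unpublished manuscript*

## Abstract

A neural delay differential equation can be stabilized by training it with a Lyapunov-Razumikhin loss. The main theorem of Schlaginhaufen, Wenk, Krause and Dörfler justifies this: zero loss implies exponential decay on the training trajectories and on nearby unseen ones. Their proof imports an exponential Razumikhin theorem and a Grönwall estimate. We replace both by one elementary maximum principle, proved in a few lines and applied twice. The resulting proof is self-contained, keeps the decay rate and the covering radius, and improves the overshoot constant. For unseen trajectories, the original proof measures decay from the initial time only, although the statement literally allows any starting time. We extend the bound to every starting time at which the state lies outside a shrinking ball, and show by example that it is false without some restriction.

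## 1 Introduction

This paper concerns stability guarantees for a learned time-delay system

$$
\begin{cases}
\dot x(t)=f(x_t), & t\ge 0,\\
x(s)=\psi(s), & s\in[-r,0],
\end{cases}
\tag{1}
$$

where $x_t=x(t+\cdot)$ is the recent history of the solution. Training inspects only some initial histories $\psi$. We want to conclude that their solutions decay exponentially, and that solutions starting close to them do too.

Schlaginhaufen et al. [2021, Theorem 2] give such a guarantee for models trained with a Lyapunov-Razumikhin Function (LRF) loss. Their proof has three parts. Decay on the training set is quoted from the exponential Razumikhin theorem of Efimov and Aleksandrov [2020]. Continuous dependence on the history is quoted from Smith [2011], where it rests on Grönwall's inequality. A chain of eight inequalities then joins the two. Neural Razumikhin certificates have since been developed for discrete-time interconnected systems by Zhou et al. [2026], but we know of no later proof of the continuous-time theorem.

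Both quoted results say that a suitably weighted scalar function cannot exceed its initial maximum. We therefore prove one statement of this kind and use it twice. The ingredients are classical. Testing a derivative only when a function reaches its past maximum is the idea of Razumikhin [1956]; see Myshkis [1995] for an account. Exponential comparison goes back at least to Halanay [1966], and our first weight is that of Mao [1996]. Such arguments are usually completed with Dini derivatives of a sliding maximum, as in Mao's work, or with a first crossing of a perturbed barrier, as in Jonker and Zhang [2026]. Those works treat more general settings. Our functions are differentiable, so it is enough to subtract a small linear term and look at a maximizer. This device is borrowed from the parabolic weak maximum principle [Evans, 2010, Section 7.1]. The final comparison with a training trajectory follows Schlaginhaufen et al. [2021].

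In summary, our contribution is to reduce the whole guarantee, including the two results it previously quoted, to one short lemma, two derivative computations and a triangle inequality. No integral inequality, Dini derivative or external stability theorem is used. We also identify and correct an overstatement in the original formulation.

## 2 Model and background

We first fix notation and then recall the notion of decay used by Schlaginhaufen et al. [2021].

### 2.1 Time-delay systems

Let $|\cdot|$ be the Euclidean norm. For $r>0$, let $\mathcal C_r=\mathcal C([-r,0],\mathbb R^n)$ with the norm $\|\phi\|_r=\max_{[-r,0]}|\phi|$. Throughout, $f:\mathcal C_r\to\mathbb R^n$ is $L_f$-Lipschitz and $f(0)=0$. A solution of (1) is continuous on $[-r,\infty)$ and differentiable on $(0,\infty)$.

We write $B_\varepsilon(0)$ for the closed $\varepsilon$-ball in $\mathcal C_r$. A set $\mathcal S_{\rm train}$ is a *$\delta$-covering* of $\mathcal S$ if each element of $\mathcal S$ is within distance $\delta$ of some element of $\mathcal S_{\rm train}$.

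### 2.2 Stability of time-delay systems

**Definition 1.** A solution $x$ is *$(\gamma,M)$-exponentially decaying from time $t\in[0,t_f)$* if

$$
|x(s)|\le Me^{-\gamma(s-t)}\|x_t\|_r\qquad\text{for all } s\in[t,t_f).
\tag{2}
$$

The original definition asks for (2) for every $t\in[0,t_f)$. We keep the starting time explicit because it matters for unseen trajectories.

## 3 Certifying stable dynamics

We now describe the loss and state the guarantee it provides.

**Lyapunov function.** Let $V:\mathbb R^n\to\mathbb R_+$ be differentiable and satisfy

$$
c_1|x|^2\le V(x)\le c_2|x|^2
\tag{3}
$$

for constants $0<c_1\le c_2$. The Lyapunov network of Schlaginhaufen et al. [2021] is designed to have these properties, and we use nothing else about it.

**Lyapunov-Razumikhin loss.** Fix $\alpha>0$, $q>1$, a step $\tau_V>0$ and a number of lags $K_V\ge1$. Along a solution, put $v(u)=V(x(u))$. The LRF loss at time $u$ is

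$$
\ell_{\rm LRF}(u)=\operatorname{ReLU}\big(\dot v(u)+\alpha v(u)\big)\;
\Theta\Big(qv(u)-\max_{1\le j\le K_V}v(u-j\tau_V)\Big),
$$

where $\Theta$ is the indicator function of $[0,\infty)$. Thus $\ell_{\rm LRF}(u)=0$ means exactly that

$$
v(u-j\tau_V)\le qv(u)\ \text{ for } j=1,\dots,K_V
\quad\Longrightarrow\quad
\dot v(u)\le-\alpha v(u).
\tag{4}
$$

For the loss to be defined from time $0$, we take $r_V:=K_V\tau_V\le r$. Longer windows are treated below. Let $\gamma$ and $M$ be any constants with

$$
0<\gamma\le\frac12\min\Big(\alpha,\frac{\log q}{r_V}\Big),
\qquad M\ge\sqrt{c_2/c_1}.
\tag{5}
$$

This includes the original values $\gamma=\frac12\min(\alpha,\frac{\log q}{r})$ and $M=c_2/c_1$. The following theorem is proved in Appendix A.1.

**Theorem 1.** *Suppose that the LRF loss vanishes on $[0,t_f)$ along every solution starting in $\mathcal S_{\rm train}\subset\mathcal C_r$.*

*(i) Every solution starting in $\mathcal S_{\rm train}$ is $(\gamma,M)$-exponentially decaying from every time $t\in[0,t_f)$.*

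*(ii) Let $\varepsilon>0$, and let $\mathcal S_{\rm train}$ be a $\delta$-covering of $\mathcal S$ with $\delta=\varepsilon e^{-(L_f+\gamma)t_f}$. Then every solution $y$ starting in $\mathcal S$ is $(\gamma,2M+1)$-exponentially decaying from every time $t\in[0,t_f)$ at which $\|y_t\|_r\ge\varepsilon e^{-\gamma t}$. In particular, if $y_0\in\mathcal S\setminus B_\varepsilon(0)$, then*

$$
|y(s)|\le(2M+1)e^{-\gamma s}\|y_0\|_r\qquad\text{for all } s\in[0,t_f).
\tag{6}
$$

Part (i) is the first assertion of the original theorem. Inequality (6) is the second assertion in the form established in its original proof. Part (ii) also covers every later starting time at which the state is still outside $B_\varepsilon(0)$. Read literally, the original statement would permit all later starting times, however small the state has become. Section 4 shows that this reading is false.

**Longer windows.** When $r_V>r$, Schlaginhaufen et al. [2021] regard (1) as a system on $\mathcal C_{r_V}$. The Lipschitz constant is unchanged, so Theorem 1 applies directly. One can also keep the histories, the norms and the covering in $\mathcal C_r$. As in their Proposition 1, this costs a factor in the overshoot. The proof is in Appendix A.2 and is not needed for Theorem 1.

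**Proposition 1.** *Let $d=r_V-r>0$, and suppose that the loss vanishes on $[d,t_f)$, where it is defined, along every solution starting in $\mathcal S_{\rm train}\subset\mathcal C_r$. Then both conclusions of Theorem 1 hold for $\gamma$ as in (5) and $M\ge e^{(L_f+\gamma)d}\sqrt{c_2/c_1}$.*

## 4 Example

**Decay from intermediate times.** We show that the condition on $\|y_t\|_r$ in Theorem 1(ii) cannot be dropped. Consider the saddle

$$
\dot x_1(t)=-x_1(t),\qquad \dot x_2(t)=x_2(t)
$$

as a system on $\mathcal C_1$, so that $r=L_f=1$. Take $V(x)=c|x|^2$ with $c>0$, which is the original Lyapunov network with its inner network constant. Choose $\alpha=\tau_V=K_V=\varepsilon=1$ and $q=e$. The original constants are then $\gamma=\frac12$ and $M=1$. For a horizon $t_f=8k$ with $k\ge1$, the covering radius is $\delta=e^{-12k}$.

Let $\mathcal S_{\rm train}$ consist of the constant history $(1,0)$. Along its solution $\dot v=-2v$, so the loss vanishes. Form $\mathcal S$ by adding the constant history $(1,\delta)$, which lies outside $B_1(0)$. Its solution is $y(u)=(e^{-u},e^{u-12k})$ for $u\ge0$. Hence

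$$
\|y_{6k}\|_r\le\sqrt2\,e^{1-6k},\qquad |y(7k)|\ge e^{-5k}.
$$

Thus $(\gamma,\bar M)$-exponential decay from time $6k$ would force $\bar M\ge e^{3k/2-1}/\sqrt2$. This exceeds $2M+1=3$ already for $k=2$. It is also unbounded in $k$, so no overshoot constant independent of the horizon works for all starting times.

## 5 Conclusion

We obtained the decay guarantee for the LRF loss from a single maximum principle. Applied to a weighted Lyapunov function, it gives decay on the training set. Applied to the weighted distance between two solutions, it carries that decay to unseen trajectories. The argument works directly with the sampled lags in the loss and gives the overshoot $\sqrt{c_2/c_1}$ in place of $c_2/c_1$.

## Appendix A Proofs

### A.1 Proof of Theorem 1

The only tool is the following maximum principle.

**Lemma 1.** *Let $t\le s$, and let $w:[t-r,s]\to\mathbb R$ be continuous, and differentiable on $(t,s]$. Call $u\in(t,s]$ a record if $w(u)=\max_{[t-r,u]}w$. If $\dot w(u)\le0$ at every record, then $w(s)\le\max_{[t-r,t]}w$.*

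*Proof.* For $\eta>0$, let $u$ maximize $w(\xi)-\eta\xi$ over $\xi\in[t-r,s]$, so that

$$
w(u)-w(\xi)\ge\eta(u-\xi)\qquad\text{for all }\xi\in[t-r,s].
$$

If $u>t$, the inequalities with $\xi<u$ make $u$ a record with $\dot w(u)\ge\eta$, a contradiction. Hence $u\le t$, and taking $\xi=s$ gives $w(s)\le\max_{[t-r,t]}w+\eta(s-t+r)$. Let $\eta\to0$. $\square$

**Step 1: Training trajectories.** Let $x$ start in $\mathcal S_{\rm train}$, fix $0\le t\le s<t_f$, and put $w(u)=e^{2\gamma u}v(u)$ on $[t-r,s]$. At a record $u$, each lag $u-j\tau_V$ lies in $[t-r,u]$, so by (5),

$$
v(u-j\tau_V)\le e^{2\gamma j\tau_V}v(u)\le qv(u).
$$

By (4), $\dot w(u)\le(2\gamma-\alpha)w(u)\le0$. Lemma 1 and (3) now give

$$
c_1e^{2\gamma s}|x(s)|^2\le w(s)\le\max_{[t-r,t]}w\le c_2e^{2\gamma t}\|x_t\|_r^2,
$$

which proves (i).

**Step 2: Distance between trajectories.** Let $z=y-x$ be the difference of any two solutions, let $s\ge0$, and put $w(u)=e^{-2L_f\max(u,0)}|z(u)|^2$ on $[-r,s]$. The weight is nonincreasing, so at a record $u>0$ we have $\|z_u\|_r=|z(u)|$. Hence $|\dot z(u)|\le L_f|z(u)|$, and

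$$
\dot w(u)=2e^{-2L_fu}\big(z(u)^\top\dot z(u)-L_f|z(u)|^2\big)\le0.
$$

Lemma 1 with $t=0$ gives

$$
|y(s)-x(s)|\le e^{L_fs}\|y_0-x_0\|_r.
\tag{7}
$$

**Step 3: Unseen trajectories.** Let $y$ and $t$ be as in (ii), and let $s\in[t,t_f)$. Choose a training solution $x$ with $\|y_0-x_0\|_r\le\delta$. By (7), throughout $[-r,s]$,

$$
|y-x|\le\delta e^{L_fs}\le\varepsilon e^{-\gamma s}\le e^{-\gamma(s-t)}\|y_t\|_r=:\rho.
$$

Therefore, by (i),

$$
|y(s)|\le|x(s)|+\rho\le Me^{-\gamma(s-t)}\big(\|y_t\|_r+\rho\big)+\rho\le(2M+1)\rho,
$$

which proves (ii). $\square$

### A.2 Proof of Proposition 1

Let $x$ be a training solution and let $0\le t\le s<t_f$. Applying (7) to the shifted solution $x(t+\cdot)$ and the zero solution gives

$$
\max_{[t-r,\,t+d]}|x|\le e^{L_fd}\|x_t\|_r.
$$

This implies (2) when $s\le t+d$. When $s>t+d$, Step 1 with $(t+d,r_V)$ in place of $(t,r)$ gives

$$
|x(s)|\le\sqrt{c_2/c_1}\;e^{-\gamma(s-t-d)}\max_{[t-r,\,t+d]}|x|\le Me^{-\gamma(s-t)}\|x_t\|_r.
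$$

Thus (i) holds, and Steps 2 and 3 give (ii) without change. $\square$
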